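\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\A{\mathbb A}\def\one{\mathbf 1}\def\ba{\mathbf a}
\def\Cc{\mathcal C}\def\Ec{\mathcal E}\def\Fc{\mathcal F}\def\Gc{\mathcal G}
\def\Hc{\mathcal H}\def\Kc{\mathcal K}\def\Mc{\mathcal M}\def\Nc{\mathcal N}
\def\Oc{\mathcal O}\def\Pc{\mathcal P}\def\Qc{\mathcal Q}\def\Sc{\mathcal S}
\def\Tc{\mathcal T}\def\eps{\varepsilon}

\begin{document}

\title{Nonzero-sum stochastic impulse games in retail energy markets:\\
one quasi-variational inequality for all Nash equilibrium payoffs}
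\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite horizon impulse game between two energy retailers introduced by A\"id, Ben Ajmia, Ga\"igi and Mnif. Their viscosity characterization of equilibrium payoffs comes with uniqueness only after an artificial cost is added and the rival's policy is fixed. We give a characterization that needs neither. Strategies are pure and may depend on the history, and a Nash equilibrium payoff is a limit of payoffs of $\eps$-equilibria. We prove that a weighted Nikaid\^o--Isoda value of the game is continuous and is the unique viscosity solution, in a natural growth class, of one scalar quasi-variational inequality (QVI) with two additional variables. Up to sign, its subdifferential at one point is exactly the set of Nash equilibrium payoffs. An explicit time discretization converges to this solution. For the original system of QVIs, with closed intervention regions and a condition that excludes accumulating interventions, we prove each player's comparison principle without the artificial cost. We deduce a verification theorem for continuous solutions.
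\end{abstract}

\noindent{\bf Key words:} stochastic impulse games, Nash equilibrium payoffs, viscosity solution, comparison principle.

\noindent{\bf MSC Classification:} 91A15, 49N25, 49L25, 93E20.

\section{Introduction}

This paper deals with the viscosity characterization of equilibrium payoffs in a two-player nonzero-sum impulse game. In the zero-sum case, Cosso \cite{Cosso} identified the value with the unique viscosity solution of a double-obstacle QVI. In the nonzero-sum case, A\"id et al.\ \cite{ABCCV} introduced a system of QVIs and proved a verification theorem for sufficiently regular solutions. Basei, Cao and Guo \cite{BCG} treated $N$ players, and numerical methods were proposed in \cite{ABMZZ,Zab}.

Our starting point, and the closest earlier work we know, is the paper of A\"id, Ben Ajmia, Ga\"igi and Mnif \cite{ABGM}. We refer throughout to the statements of its arXiv version. Two retailers face a Black--Scholes wholesale price, and each pays a cost whenever she changes her retail price. Theorem 5.1 of \cite{ABGM} states that the two value functions are viscosity solutions of a system of QVIs. This is a necessary condition only. Uniqueness (Theorem 6.1 and Corollary 6.1 there) concerns a modified game, in which each player pays $\kappa>0$ whenever her rival intervenes. It holds the rival's intervention region and impulses fixed, although these are unknowns of the problem, and it uses boundary data on the corner lines of the domain. Convergence of a numerical scheme is left open.

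We obtain a necessary and sufficient characterization for the unmodified game. For a pair of strategies $\beta$, let $J^i(\beta)$ be the payoff of player $i$, and let $B^i(\beta)$ be the most she can get by deviating. For $q\in\R_+^2$ put
\[
U(t,z,q)=\sup_\beta\big\{J^1(\beta)+J^2(\beta)-q_1B^1(\beta)-q_2B^2(\beta)\big\}.
\]
Our main result is Corollary \ref{main}. It holds under Assumption $(\mathbf H)$ below, which covers the retail model for all values of its parameters. The function $U$ is continuous, and it is the only viscosity solution of the QVI \eqref{qvi}--\eqref{qviT} that is bounded by $C(1+x)(1+|q|)$, where $x$ is the wholesale price. The set of Nash equilibrium payoffs is
\[
\Ec(t,z)=-\partial_qU\big(t,z,(1,1)\big).
\]
The equation contains no perturbation and no unknown region, and it needs no lateral boundary condition. Its only inputs are the data and the values of two one-player problems. An explicit time discretization converges to $U$ locally uniformly.

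We also return to the system of \cite{ABGM}, with closed intervention regions. Theorem \ref{compsys} proves comparison without any data on the corner lines. It includes $\kappa=0$, provided the rival's interventions cannot accumulate. This case leads to a verification theorem for solutions that are merely continuous (Theorem \ref{verif}). Two facts about the retail model explain why we go beyond that system. At suitable states $\Ec(t,z)$ has nonempty interior, so no single pair of functions describes it. Moreover, the terminal condition in \cite{ABGM} cannot be attained and has to be relaxed.

As in \cite{BCR,FRZ}, equilibrium payoffs are limits of payoffs of $\eps$-equilibria in history-dependent strategies. We do not claim that these equilibria are Markovian or subgame perfect, nor that the coupled system has a solution.

Several ideas come from elsewhere. Describing Nash payoffs by security levels and punishments is classical; see Buckdahn, Cardaliaguet and Rainer \cite{BCR} for stochastic differential games and Averboukh \cite{Av} for deterministic ones. That $\Ec$ is nonempty is a by-product of this classical argument. For games with drift controls, Feinstein, Rudloff and Zhang \cite{FRZ} represent the payoff set as the nodal set of an auxiliary value function, and Qiao and Zhang \cite{QZ} use set-valued Hamiltonians. These works do not cover impulses. The expression defining $U$ is a weighted form of the function of Nikaid\^o and Isoda \cite{NI}. Multipliers of participation constraints appear as state variables in contract theory, in Marcet and Marimon \cite{MM} and Miao and Zhang \cite{MZ}. What is new here is the equation, its link with the game, and its comparison principle. The effective intervention cost of player $i$ in this equation has the sign of $1-q_i$. It vanishes at the point of interest and is negative beyond it, so the usual argument for impulse control does not apply as it stands.

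Section \ref{s:model} defines the game and the QVI. Section \ref{s:prop} studies $U$ through a time discretization, and Section \ref{s:nash} relates $U$ to the Nash payoffs. The viscosity property is proved in Section \ref{s:visc}, and the comparison principles in Section \ref{s:comp}. Section \ref{s:app} gives consequences for computation and for the retail model.

\section{The model}\label{s:model}

\subsection{The dynamics of the state process}

Fix $T,\sigma,\lambda>0$, $\mu\in\R$ and $I=[\zeta_{\min},\zeta_{\max}]$ with $\zeta_{\min}<0<\zeta_{\max}$. The state is $z=(x,y)=(x,y^1,y^2)\in\Sc:=(0,\infty)^3$, and $j$ always denotes the rival of $i$. In the game that starts from $(t,z)\in[0,T)\times\Sc$, the wholesale price is
\[
X_s=x\exp\big((\mu-\sigma^2/2)(s-t)+\sigma(W_s-W_t)\big),\qquad t\le s\le T .
\]
Here $W$ is a Brownian motion, and $(\Fc_s)$ is the augmented filtration of its increments after $t$. We write $X^*=\sup_sX_s$.

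An impulse $\zeta\in I$ of player $i$ multiplies $y^i$ by $e^{\lambda\zeta}$, and $\emptyset$ stands for no intervention. Put $o=(\emptyset,\emptyset)$. A \emph{round} is an element of the compact set $\A=(I\cup\{\emptyset\})^2\setminus\{o\}$, so the players may act together. The state after $a\in\A\cup\{o\}$ is $z_a=(x,y_a)$. A \emph{history} is a finite, possibly empty, sequence $H=(s_k,b_k)_{1\le k\le l}$ with $b_k\in\A$ and $t=s_0\le s_1\le\dots\le s_l<T$.

\begin{Definition}
A \emph{strategy} assigns to each $(\omega,H)$ an announcement $(\tau,\zeta)\in[s_l,T]\times I$. We require that $\{\tau\le s,\ \zeta\in I'\}$ belong to the product of $\Fc_s$ with the Borel $\sigma$-field of histories, for every $s$ and every Borel set $I'$.
\end{Definition}

Two strategies generate a \emph{play} $(\tau_l,b_l)_{l\ge1}$. After $l$ rounds, let $\tau_{l+1}$ be the smaller of the two announced dates. If it equals $T$, the play ends. Otherwise the players who announced it apply their impulses, and this is the round $b_{l+1}$. By induction, $\tau_l$ is a stopping time and $b_l$ is $\Fc_{\tau_l}$-measurable.

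Let $N$ be the number of rounds and $N^i$ the number of interventions of $i$. We put $\tau_0=t$, and $\tau_l=T$ for $l>N$. The prices after $l$ rounds are $Y^{(l)}$. If $N<\infty$, then $Z_s=(X_s,Y_s)$ is the state after all rounds dated at most $s$.

A strategy of $j$ is \emph{admissible} if, against every strategy of $i$, we have $N^j<\infty$ a.s.\ on $\{N^i<\infty\}$. A \emph{control} is an a.s.\ finite nondecreasing sequence of stopping times smaller than $T$, with impulses measurable at those times. A control defines an admissible strategy, which always announces the first intervention not yet made. Feedback rules given by a closed region and a Borel impulse map are also strategies.

\subsection{Value function}

Player $i$ has a discount rate $\rho^i\ge0$, running and terminal payoffs $f^i,g^i$, and an intervention cost $\phi^i(y^i,\zeta)$. The following assumption is in force throughout.

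\medskip
\noindent$(\mathbf H)$ (i) The functions $f^i,g^i$ are continuous on $\Sc$, are Lipschitz in $x$ uniformly in $y$, and satisfy $|f^i|+|g^i|\le C(1+x)$.

(ii) The functions $\underline f^i=\inf_{y^j>0}f^i$ and $\underline g^i=\inf_{y^j>0}g^i$ are continuous.

(iii) The function $\phi^i$ is continuous, and $0<C_1^\phi\le\phi^i\le C_2^\phi$.

\begin{Remark}
The retail payoffs of \cite{ABGM} are, with $K^i,\Delta>0$,
\begin{equation}\label{retail}
f^i=g^i=\big((y^i-x)\pi^i\big)\wedge K^ix,\qquad \pi^i=\Big(\frac{\Delta-y^i+y^j}{2\Delta}\Big)^+\wedge1 .
\end{equation}
They satisfy (i). They satisfy (ii) because $\underline f^i=y^i-x$ for $y^i\le x$, and $\underline f^i=\big((y^i-x)(\Delta-y^i)^+/(2\Delta)\big)\wedge K^ix$ otherwise. Condition (iii) is the assumption made in \cite{ABGM}.
\end{Remark}

We discount to time $0$, so our payoffs are those of \cite{ABGM} multiplied by $e^{-\rho^it}$. Put
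\[
F^i(t,z)=e^{-\rho^it}f^i(z),\qquad G^i(z)=e^{-\rho^iT}g^i(z),\qquad c^i(t,y,a)=e^{-\rho^it}\phi^i(y^i,a^i),
\]
with $c^i=0$ if $a^i=\emptyset$. Define $\underline F^i,\underline G^i$ in the same way. Every intervention costs at least $c_0:=C_1^\phi e^{-(\rho^1\vee\rho^2)T}$. A symbol without a player index denotes the pair, inequalities between pairs are componentwise, and $\one=(1,1)$.

The payoff of $i$ is $J^i=\E[\Pi^i]$, where $\Pi^i=-\infty$ if $N^i=\infty$, and
\[
\Pi^i=\int_t^TF^i(s,Z_s)\,ds-\sum_{l\le N}c^i(\tau_l,Y^{(l-1)},b_l)+G^i(Z_T)\qquad\text{if }N<\infty .
\]
This is well defined when the strategy of $j$ is admissible, and $J^i$ is then finite exactly when $\E[N^i]<\infty$.

For an admissible pair $\beta$, let $B^i(\beta)$ be the supremum of $J^i$ over all strategies of $i$ played against $\beta^j$. Capping the number of her interventions shows that admissible deviations give the same supremum. We have $J^i\le B^i$ and $|B^i|\le C(1+x)$.

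\begin{Definition}
A vector $e\in\R^2$ is a \emph{Nash equilibrium payoff} at $(t,z)$ if, for every $\eps>0$, some admissible pair $\beta$ satisfies $J^i(\beta)\ge B^i(\beta)-\eps$ and $|J^i(\beta)-e^i|\le\eps$ for $i=1,2$. The set of these vectors is $\Ec(t,z)$.
\end{Definition}

This set contains the payoff of every exact equilibrium, whether in controls or in admissible strategies. Our value function is
\begin{equation}\label{defU}
U(t,z,q)=\sup_{\beta\ \mathrm{admissible}}\big\{\one\cdot J(\beta)-q\cdot B(\beta)\big\},\qquad q\in\R_+^2=[0,\infty)^2 .
\end{equation}

\subsection{HJB QVI}

Let $\alpha$ be a control of $i$ on $[\vartheta,T)$, started from the price $\eta$. Its \emph{security gain} is
\[
\Xi^i(\vartheta,\eta;\alpha)=\int_\vartheta^T\underline F^i(s,X_s,Y^i_s)\,ds+\underline G^i(X_T,Y_T^i)-(\text{discounted costs of }\alpha).
\]
The \emph{security level} is $m^i(t,z)=\sup_\alpha\E[\Xi^i(t,y^i;\alpha)]$. It does not depend on $y^j$, and Lemma \ref{sec} extends it continuously to $t=T$.

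On $\Qc=[0,T]\times\Sc\times\R_+^2$ define
\begin{align*}
\Pc u&=-\partial_tu-\mu x\,\partial_xu-\tfrac12\sigma^2x^2\partial_{xx}u,\\
\Kc u&=\max\Big\{\Pc u-(\one-q)\cdot F,\ \max_{i:\,q_i>0}\big(\partial_{q_i}u+m^i\big)\Big\},\\
\Nc u(t,z,q)&=\sup_{a\in\A}\ \inf_{0\le q'\le q}\big\{u(t,z_a,q')-(\one-q')\cdot c(t,y,a)-(q-q')\cdot m(t,z)\big\},\\
\Gc(z,q)&=\sum_{i}\Big(G^i(z)-q_i\max\{G^i(z),m^i(T,z)\}\Big).
\end{align*}
A maximum over the empty set is $-\infty$. The QVI of the game is
\begin{align}
\min\{\Kc U,\ U-\Nc U\}&=0\qquad\text{for }t<T,\label{qvi}\\
\min\{U-\Gc,\ U-\Nc U\}&=0\qquad\text{for }t=T.\label{qviT}
\end{align}
Lowering $q_i$ to $q_i'$ corresponds to player $i$ leaving the agreed play, with weight $q_i-q_i'$, and receiving $m^i$. We work in the class of functions that satisfy, for some $C$,
\begin{equation}\label{growth}
|u(t,z,q)|\le C(1+x)(1+|q|).
\end{equation}

\section{Properties of the value function}\label{s:prop}

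We often use a \emph{normalized clock}: $s=t+(T-t)r$ and $W_s-W_t=\sqrt{T-t}\,\tilde W_r$, where $\tilde W$ is a Brownian motion on $[0,1]$. On this clock the set of controls does not depend on $(t,z)$, and gains make sense for $t=T$ too. The explicit form of $X$ gives
\begin{equation}\label{flow}
\E\sup_{r\le1}\big|X^{t,x}_r-X^{t',x'}_r\big|\le C|x-x'|+Cx|t-t'|^{1/2}.
\end{equation}

\subsection{The security levels}

\begin{Lemma}\label{sec}
(i) The function $m^i$ extends continuously to $[0,T]\times\Sc$. It satisfies $|m^i|\le C(1+x)$ and
\begin{equation}\label{modm}
|m^i(t,x,y)-m^i(t',x',y)|\le C|x-x'|+C(1+x)|t-t'|^{1/2}.
\end{equation}
(ii) Let $\vartheta$ be a stopping time and let $\eta>0$ be $\Fc_\vartheta$-measurable. On $\{\vartheta<T\}$, every control on $[\vartheta,T)$ satisfies $\E[\Xi^i(\vartheta,\eta;\alpha)\mid\Fc_\vartheta]\le m^i(\vartheta,X_\vartheta,\eta)$. For each $\eps>0$, some control achieves this bound up to $\eps$.
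\end{Lemma}

\begin{proof}
(i) We use the normalized clock. Costs are nonnegative and the null control is available. This gives the bound on $m^i$, and shows that only controls with $\E[N^i]\le C(1+x)$ matter. For these, changing $t$ to $t'$ changes the expected costs by at most $C(1+x)|t-t'|$. So \eqref{modm} follows from \eqref{flow}.

Deleting all interventions after the $\ell$-th lowers the expected gain of such a control by at most
\[
C\,\E\big[(1+X^*)1_{N^i>\ell}\big]\le C(1+x)^{3/2}\ell^{-1/2}.
\]
With at most $\ell$ interventions, the price stays in a compact set when the initial price does. The expected gains of these controls are therefore locally equicontinuous in $(t,z)$. Hence $m^i$ is a locally uniform limit of continuous functions.

(ii) The increments of $W$ after $\vartheta$ are independent of $\Fc_\vartheta$. Once the path up to $\vartheta$ is frozen, $\alpha$ is a control for the problem started at $(\vartheta,X_\vartheta,\eta)$; see \cite{CTT} for this standard conditioning. This gives the inequality.

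By the proof of (i), there is a countable Borel partition of the initial data such that, on each piece, a single normalized control is $\eps$-optimal. Select the piece that contains $(\vartheta,X_\vartheta,\eta)$ and apply its control to $(W_{\vartheta+r(T-\vartheta)}-W_\vartheta)/\sqrt{T-\vartheta}$.
\end{proof}

\subsection{Time discretization}

Let $n\ge1$, $h=(T-t)/n$ and $t_k=t+kh$. An \emph{$n$-step plan} is a sequence $\ba=(a_0,\dots,a_{n-1})$, where $a_k$ is $\Fc_{t_k}$-measurable with values in $\A\cup\{o\}$. On the normalized clock this also makes sense for $t=T$. Put $y_0=y$, $y_{k+1}=(y_k)_{a_k}$, and
\[
\Sigma_k=\sum_{l<k}\big(hF(t_l,X_{t_l},y_{l+1})-c(t_l,y_l,a_l)\big).
\]
The reward of $i$ for leaving the plan just before step $k$ is
\[
\Theta^i_k=\Sigma^i_k+m^i(t_k,X_{t_k},y_k)\quad(k<n),\qquad
\Theta^i_n=\Sigma^i_n+\max\{G^i,m^i(T,\cdot)\}(X_T,y_n).
\]
With $\nu$ ranging over the $(\Fc_{t_k})$-stopping times in $\{0,\dots,n\}$, define
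\begin{gather*}
J_n(\ba)=\E[\Sigma_n+G(X_T,y_n)],\qquad R^i_n(\ba)=\sup_\nu\E[\Theta^i_\nu],\\
U_n(t,z,q)=\sup_\ba\big\{\one\cdot J_n(\ba)-q\cdot R_n(\ba)\big\},\qquad U_0(T,\cdot)=\Gc .
\end{gather*}

\begin{Lemma}\label{equi}
The functions $U_n$, $n\ge1$, satisfy \eqref{growth} uniformly in $n$ and are locally equicontinuous on $\Qc$. They are $C(1+|q|)$-Lipschitz in $x$, and convex and $C(1+x)$-Lipschitz in $q$. Moreover $U_n+q\cdot m$ is nonincreasing in $q$.
\end{Lemma}

\begin{proof}
We have $m^i(t,z)\le R^i_n\le C(1+x)$, and $J_n,R_n$ are Lipschitz in $x$ uniformly over plans. This gives everything except equicontinuity.

Let $(t,z,q)$ vary in a compact set, and let $N$ count the steps with $a_k\ne o$. Comparison with the null plan shows that only plans with $\E[N]\le C$ matter. Let $\nu_\ell$ be the step of the $(\ell+1)$-th round, with $\nu_\ell=\infty$ if there is none. Replace $a_k$ by $o$ for $k\ge\nu_\ell$. The new rewards satisfy
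\[
\tilde\Theta^i_\nu\le\Theta^i_{\nu\wedge\nu_\ell}+C(1+X^*)1_{N>\ell}.
\]
Thus $R_n^i$ rises by at most $C\ell^{-1/2}$, and likewise $J^i_n$ falls by at most $C\ell^{-1/2}$.

For plans with at most $\ell$ rounds, the prices stay in a compact set. By \eqref{flow} and the continuity and growth of $F,G,c,m$, the functions $J_n$ and $R_n$ of these plans are equicontinuous in $(t,z)$, uniformly in $n$.
\end{proof}

\begin{Proposition}\label{rec}
We have $U_n=\sup_{a\in\A\cup\{o\}}\Tc^a_n$ on $\Qc$, where
\begin{equation}\label{scheme}
\Tc_n^a(t,z,q)=\min_{0\le q'\le q}\Big\{\E\big[U_{n-1}(t+h,X_{t+h},y_a,q')\big]+(\one-q')\cdot d_a-(q-q')\cdot m(t,z)\Big\}
\end{equation}
and $d_a=hF(t,z_a)-c(t,y,a)$.
\end{Proposition}

\begin{proof}
The first action $a_0=a$ is deterministic. Given the Brownian path of the first period, the rest of the plan is an $(n-1)$-step plan from $(t_1,X_{t_1},y_a)$. Let $J',R'$ be its values, which are integrable and $\Fc_{t_1}$-measurable. For $n=1$ they are $G$ and $G\vee m(T,\cdot)$. Backward induction for optimal stopping gives
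\begin{equation}\label{onestep}
J_n=d_a+\E[J'],\qquad R_n=m(t,z)\vee\big(d_a+\E[R']\big).
\end{equation}
Let $K_{n,a}\subset\R\times\R^2$ be the set of all points $\big(\one\cdot(d_a+\E[J']),\,d_a+\E[R']\big)$.

This set is convex. Indeed, two continuations can be pasted along any event of $\Fc_{t_1}$. That $\sigma$-field is atomless, and by Lyapunov's theorem an atomless $\R^3$-valued measure has convex range.

Since $J',R'$ are uniformly Lipschitz in $x$, we can paste almost optimal continuations along a countable partition of the values of $X_{t_1}$. For $q'\in\R_+^2$ this gives
\[
\sup_{(s,r)\in K_{n,a}}(s-q'\cdot r)=(\one-q')\cdot d_a+\E\big[U_{n-1}(t_1,X_{t_1},y_a,q')\big].
\]
Finally,
\[
s-q\cdot(m\vee r)=\min_{0\le q'\le q}\{s-q'\cdot r-(q-q')\cdot m\}.
\]
The expression in braces is affine in $(s,r)$ and in $q'$. Both range over convex sets, and the second set is compact. By the minimax theorem \cite{Sion} we may exchange the supremum over $K_{n,a}$ with the minimum, which gives \eqref{scheme}.
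\end{proof}

\subsection{From plans to strategies and back}

In this subsection $(t,z)$ is fixed and $t<T$.

\begin{Proposition}\label{punish}
There is a sequence $\eps_n\to0$ with the following property. For every $n$-step plan $\ba$, some admissible pair $\beta$ satisfies
\[
|J^i(\beta)-J^i_n(\ba)|\le\eps_n,\qquad B^i(\beta)\le R^i_n(\ba)+\eps_n,\qquad i=1,2 .
\]
\end{Proposition}

\begin{proof}
Put $\varpi=\sup_{|s-s'|\le h}|X_s-X_{s'}|+\sqrt h\,(1+X^*)$, so that $\E[\varpi]\to0$.

\emph{Step 1: the strategies.} Let $L$ be the random history formed by the pairs $(t_k,a_k)$ with $a_k\ne o$. Fix an enumeration of the positive rationals. For $k\le n-2$, let $\eta_k(x,y^i)$ be the first rational $y^j$ for which $f^i\le\underline f^i+h$. Define $\eta_{n-1}$ in the same way from $g^i$. After a history $H$, the strategy $\beta^j$ acts as follows.
\begin{itemize}
\item Suppose $H$ is an initial segment of $L$, with next item $(t_k,a_k)$. She announces $(t_k,a_k^j)$ if $a_k^j\ne\emptyset$, and $(t_k+h/2,0)$ otherwise. If $H=L$, she announces $T$.
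\item Otherwise, let $(y^1,y^2)$ be the prices after $H$. Her target on $[t_k,t_{k+1})$ is $\eta=\eta_k(X_{t_k},y^i)$. She announces the first date $s\ge s_l$ at which $y^j\ne\eta$, or $T$ if there is none. Her impulse is the point of $I$ nearest to $\lambda^{-1}\log(\eta/y^j)$.
\end{itemize}
The null impulse at $t_k+h/2$ takes place only if $i$ misses a prescribed intervention, and it starts the punishment.

After the last intervention of $i$ there are at most $n$ targets, and each is reached in finitely many impulses. So $\beta^j$ is admissible. If both players use these strategies, the play is $L$. Hence $|J^i(\beta)-J_n^i(\ba)|\le C\E[\varpi]$.

\emph{Step 2: the date of a deviation.} Let $i$ use any strategy with $\E[N^i]<\infty$. If the play is $L$, put $\vartheta=T$ and $\nu=n$. Then $\Pi^i\le\Theta_n^i+C\varpi$.

Otherwise, let $l$ be the length of the longest common initial segment of the play and $L$. Let $t_k$ be the date of the next item of $L$, with $k=n$ if there is none. Let $\vartheta$ be the minimum of $t_k$ and the date announced by $i$ after $l$ rounds. Then $\vartheta<T$, and round $l+1$ takes place in $[\vartheta,\vartheta+h/2]$. Put
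\[
\nu=k\wedge\min\{k':t_{k'}>\vartheta\}.
\]
At each stage, whether $i$ conforms is known at the earlier of her announced date and the date of the next item. So $\vartheta$ is a stopping time, and $l,\nu$ are $\Fc_\vartheta$-measurable. Since $\vartheta\le t_\nu\le\vartheta+h$, the index $\nu$ is an $(\Fc_{t_k})$-stopping time. The rounds of the plan before step $\nu$ are exactly the first $l$ items of $L$.

\emph{Step 3: the payoff of a deviation.} On $\{\vartheta<T\}$, the price $Y^j_s$ equals its target for all $s\in[\tau_{l+1},T)$. Therefore $F^i\le\underline F^i+C\varpi$ along the play on $[\tau_{l+1},t_{n-1})$, and $G^i(Z_T)\le\underline G^i(X_T,Y^i_T)+C\varpi$. The rest of $[\vartheta,T]$ has length at most $2h$.

Let $\alpha$ be the control made of the interventions of $i$ after round $l$. We obtain
\[
\Pi^i\le\Sigma^i_\nu+\Xi^i(\vartheta,y_\nu^i;\alpha)+C\varpi\qquad\text{on }\{\vartheta<T\}.
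\]
Lemma \ref{sec}(ii) and \eqref{modm} now give $\E[\Pi^i]\le\E[\Theta^i_\nu]+C\E[\varpi]\le R_n^i(\ba)+C\E[\varpi]$.
\end{proof}

Conversely, let $\beta$ be an admissible pair with finite payoffs, so that $\E[N]<\infty$. For $0\le l\le N$ and $s\in[\tau_l,\tau_{l+1}]$ put
\[
\theta^i_l(s)=\int_t^sF^i(r,Z_r)\,dr-\sum_{k\le l}c^i(\tau_k,Y^{(k-1)},b_k)+m^i(s,X_s,Y^{(l)}).
\]
Let $\theta^i(s)=\max\{\theta_l^i(s):\tau_l\le s\le\tau_{l+1}\}$ for $s<T$, and $\theta^i(T)=\Pi^i$. This process is optional, and $|\theta^i|\le\Upsilon:=C(1+X^*+N)\in L^1$. Put
\[
S^i(\beta)=\sup_\vartheta\E[\theta^i(\vartheta)],
\]
where $\vartheta$ ranges over the stopping times in $[t,T]$.

\begin{Proposition}\label{discr}
(i) We have $S^i(\beta)\le B^i(\beta)$.

(ii) There are $n$-step plans $\ba^n$, with first action $o$, such that $J_n(\ba^n)\to J(\beta)$ and $\limsup_nR^i_n(\ba^n)\le S^i(\beta)$ for $i=1,2$.
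\end{Proposition}

\begin{proof}
(i) Fix $\vartheta$. On $\{\vartheta<T\}$ let $K$ be the least index that attains $\theta^i(\vartheta)$, and put $K=\infty$ elsewhere. Let $\alpha$ be an $\eps$-optimal control from Lemma \ref{sec}(ii), started at $\vartheta$ from the price of $i$ after $K$ rounds.

Consider the following deviation after a history of length $l$. On $\{K>l\}$, player $i$ makes the announcement she made after $l$ rounds in the play of $\beta$, or $T$ if that play is shorter. On $\{K\le l\}$, she announces the first intervention of $\alpha$ not made since round $K$. Dates are raised to $s_l$ if necessary. This is a strategy, because $\vartheta\le\tau_{l+1}$ on $\{K\le l\}$ and so $\{K\le l\}\in\Fc_{\vartheta\wedge\tau_{l+1}}$.

The new play keeps the first $K$ rounds and has no other round before $\vartheta$. As $F^i\ge\underline F^i$ and $G^i\ge\underline G^i$, it pays $i$ at least $\E[\theta^i(\vartheta)]-\eps$.

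(ii) Put $k_0=0$ and $k_l=(k_{l-1}+1)\vee\min\{k:t_k\ge\tau_l\}$ for $1\le l\le N$. The plan $\ba^n$ performs $b_l$ at step $k_l$ when $k_l<n$, and $o$ at all other steps. It is adapted, and $0\le t_{k_l}-\tau_l\le lh$. Since $\tau_N<T$, almost surely all $N$ rounds are performed for large $n$. Dominated convergence gives $J_n(\ba^n)\to J(\beta)$.

Postponing the rounds gives a deviator some foresight. We control it with a dominating martingale, as in the dual approach to optimal stopping \cite{Rog}. The Snell envelope of an optional process of class (D) dominates that process. It is the difference of a martingale and a nondecreasing process that starts from $0$ \cite{EK}. So there is a martingale $M\ge\theta^i$ on $[t,T]$ with $M_t=S^i(\beta)$. It is continuous, because the filtration is Brownian. Letting $s\uparrow T$ shows that $M_T\ge\theta^i_N(T)\vee\Pi^i$.

Fix $\omega$, and take $n$ so large that all rounds are performed. For $k\le n$, let $l$ be the number of rounds performed before step $k$, and put $s=t_k\wedge\tau_{l+1}$. Then $s\in[\tau_l,\tau_{l+1}]$ and $0\le t_k-s\le Nh$. By the continuity of $X$ and of the data, $\Theta^i_k-\theta^i_l(s)\to0$ uniformly in $k<n$, and $\Theta_n^i\to\theta^i_N(T)\vee\Pi^i$. The uniform continuity of $M$ then gives
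\[
\delta_n:=\max_{k\le n}(\Theta^i_k-M_{t_k})^+\to0\quad\text{a.s.}
\]
Also $\delta_n\le2\Upsilon$. By optional sampling, $R^i_n(\ba^n)\le S^i(\beta)+\E[\delta_n]$, and $\E[\delta_n]\to0$.
\end{proof}

\begin{Corollary}\label{conv}
The function $U$ extends continuously to $\Qc$, and $U_n\to U$ locally uniformly on $\Qc$. The growth, Lipschitz, convexity and monotonicity properties of Lemma \ref{equi} hold for $U$.
\end{Corollary}

\begin{proof}
For $t<T$, Proposition \ref{punish} gives $\limsup U_n\le U$, and Proposition \ref{discr} gives $\liminf U_n\ge U$. The rest follows from Lemma \ref{equi}.
\end{proof}

\section{Nash equilibrium payoffs}\label{s:nash}

\begin{Theorem}\label{nash}
For every $(t,z)\in[0,T)\times\Sc$ we have $U(t,z,\one)=0$ and
\begin{equation}\label{formula}
\Ec(t,z)=\big\{e:\ (\one-q)\cdot e\le U(t,z,q)\text{ for all }q\in\R_+^2\big\}=-\partial_qU(t,z,\one).
\end{equation}
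In particular, $\Ec(t,z)$ is nonempty, convex and compact.
\end{Theorem}

\begin{proof}
Let $\Cc$ be the closure of the set of $(s,r)\in\R\times\R^2$ such that $s\le\one\cdot J(\beta)$ and $r\ge B(\beta)$ for some admissible $\beta$. Then $U(t,z,q)=\sup_\Cc(s-q\cdot r)$.

\emph{Step 1: $\Cc$ is convex.} Let $\Cc_n$ be the set of $(s,r)$ such that $s\le\one\cdot J_n(\ba)$ and $r\ge R_n(\ba)$ for some plan with $a_0=o$. By \eqref{onestep},
\[
\Cc_n=\big(K_{n,o}+(-\infty,0]\times\R_+^2\big)\cap\{r\ge m(t,z)\},
\]
which is convex. Propositions \ref{punish} and \ref{discr} show that $\Cc$ is the set of points whose distance to $\Cc_n$ tends to $0$. So $\Cc$ is convex. They also show that
\begin{equation}\label{SinC}
\big(\one\cdot J(\beta),S(\beta)\big)\in\Cc\quad\text{for every admissible $\beta$ with finite payoffs.}
\end{equation}

\emph{Step 2: $e\in\Ec(t,z)$ if and only if $(\one\cdot e,e)\in\Cc$.} The direct implication is clear. Conversely, suppose $\one\cdot J\ge\one\cdot e-\eps$ and $B\le e+\eps\one$. Since $J^j\le B^j$, we get $e^i-2\eps\le J^i\le B^i\le e^i+\eps$.

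\emph{Step 3: separation.} If $(\one\cdot e,e)\in\Cc$, the inequalities in \eqref{formula} hold. Otherwise there is $(p,q)$ with
\[
p\,\one\cdot e-q\cdot e>\sup_\Cc(ps-q\cdot r).
\]
We have $p\ge0$ and $q\ge0$, because $\Cc$ is stable under lowering $s$ and raising $r$. As $s$ is bounded above on $\Cc$, we may increase $p$ slightly and then normalize it to $1$. So one of the inequalities in \eqref{formula} fails. This proves the first equality.

\emph{Step 4: $\Ec(t,z)$ is nonempty.} Let $\alpha^i$ be an $\eps$-optimal control for $m^i(t,z)$, and let $\beta_\eps=(\alpha^1,\alpha^2)$. Take $\vartheta$ and $K$ as in the proof of Proposition \ref{discr}(i), and let $\alpha'$ be the part of $\alpha^i$ after round $K$. On $\{\vartheta<T\}$, with $\eta$ the price of $i$ after $K$ rounds,
\[
\theta^i(\vartheta)-\Pi^i\le m^i(\vartheta,X_\vartheta,\eta)-\Xi^i(\vartheta,\eta;\alpha').
\]
The expectation of the right side on $\{\vartheta<T\}$ is at most $\eps$. Otherwise, replacing $\alpha'$ by an almost optimal control from Lemma \ref{sec}(ii) would give an expected security gain above $m^i(t,z)$.

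Hence $S^i(\beta_\eps)\le J^i(\beta_\eps)+\eps$. The vectors $J(\beta_\eps)$ are bounded. By \eqref{SinC} and Step 2, their limit points as $\eps\to0$ lie in $\Ec(t,z)$.

It follows that $U(t,z,\one)\ge0$. The reverse inequality holds since $J\le B$. The second equality in \eqref{formula} is now the definition of the subdifferential. This set is compact and convex, because $\one$ is interior to $\R_+^2$.
\end{proof}

Formula (2.10) of \cite{ABGM} defines the value of $i$ as her largest payoff when $j$ plays a best response. We read this for our strategies. Since best responses need not exist, we allow a vanishing error:
\[
V^i(t,z)=\lim_{\eps\downarrow0}\ \sup\big\{J^i(\beta):\ \beta\text{ admissible},\ J^j(\beta)\ge B^j(\beta)-\eps\big\}.
\]

\begin{Corollary}\label{leader}
Let $U^{(k)}$ be the function \eqref{defU} for the game in which $f^j,g^j,\phi^j$ are multiplied by $k$. At $q_i=0$, $q_j=1$, the values $U^{(k)}(t,z,q)$ decrease to $V^i(t,z)$ as $k\to\infty$.
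\end{Corollary}

\begin{proof}
These values equal $\sup_\beta\{J^i-k(B^j-J^j)\}$. They are nonincreasing in $k$ and at least $V^i$, which is finite by Theorem \ref{nash}. Since $J^i$ is bounded above, almost maximizers satisfy $B^j-J^j\le C/k$. So the limit is at most $V^i$.
\end{proof}

\section{Viscosity characterization}\label{s:visc}

No derivative in $y$ occurs in \eqref{qvi}. Test functions are therefore $C^2$ functions $\varphi(t,x,q)$. Local extrema are taken with $y$ fixed, relative to $[0,T)\times(0,\infty)\times\R^2_+$.

\begin{Definition}
(i) An upper semicontinuous (usc) function $u$ on $\Qc$ is a \emph{subsolution} of \eqref{qvi}--\eqref{qviT} if the following holds at each point where $u>\Nc u$. If $t=T$, then $u\le\Gc$. If $t<T$, then $\Kc\varphi\le0$ whenever $u-\varphi$ has a local maximum there.

(ii) A lower semicontinuous (lsc) function $w$ on $\Qc$ is a \emph{supersolution} if $w\ge\Nc w$ on $\Qc$, $w(T,\cdot)\ge\Gc$, and $\Kc\varphi\ge0$ at every local minimum of $w-\varphi$ with $t<T$.

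(iii) A locally bounded function is a \emph{viscosity solution} if its usc envelope is a subsolution and its lsc envelope is a supersolution.
\end{Definition}

\begin{Theorem}\label{visc}
The function $U$ is a viscosity solution of \eqref{qvi}--\eqref{qviT}.
\end{Theorem}

\begin{proof}
\emph{Step 1: the obstacle.} By Lemma \ref{equi} and Corollary \ref{conv}, $\sup_{a\in\A}\Tc_n^a\to\Nc U$ locally uniformly. Proposition \ref{rec} then gives $U\ge\Nc U$. It also shows that, near a point where $U>\Nc U$, we have $U_n=\Tc_n^o$ for all large $n$.

\emph{Step 2: the terminal condition.} At $t=T$ we have $h=0$. Then $\Tc^o_n=U_{n-1}$, because $U_{n-1}+q\cdot m$ is nonincreasing in $q$. So $U_n=U_{n-1}\vee\Nc U_{n-1}$, and $U_n(T,\cdot)$ increases from $\Gc$ to $U(T,\cdot)$. By induction $U_n\le\Gc\vee\Nc U$ at $T$. Together with Step 1, this proves \eqref{qviT}.

\emph{Step 3: discrete extrema.} We follow the method of Barles and Souganidis \cite{BS}. Fix $y$ and omit it. When $(T-t)/h$ is a positive integer, put $U^h(t,\cdot)=U_{(T-t)/h}(t,\cdot)$.

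Let $U-\varphi$ have a local maximum at $(\bar t,\bar x,\bar q)$, with $\bar t<T$. We may assume that it is strict on a compact neighbourhood $V$, and that $\varphi$ has compact support. Let $\delta_h$ be the maximum of $U^h-\varphi$ over the points of $V$ where $U^h$ is defined, attained at $(t_h,x_h,q_h)$. These points converge to $(\bar t,\bar x,\bar q)$ as $h\to0$.

Start $X$ from $(t_h,x_h)$. The probability that it leaves a fixed neighbourhood of $\bar x$ within time $h$ is $O(h^k)$ for every $k$. So \eqref{growth} and It\^o's formula give, uniformly for $q'$ near $\bar q$,
\begin{equation}\label{ito}
\E\big[U^h(t_h+h,X_{t_h+h},q')\big]\le\delta_h+(\varphi-h\Pc\varphi)(t_h,x_h,q')+o(h).
\end{equation}
At a local minimum, the same construction gives the reverse inequality.

\emph{Step 4: subsolution property.} Suppose $U>\Nc U$ at the maximum point. By Step 1, $U^h(t_h,x_h,q_h)$ is given by \eqref{scheme} with $a=o$. Take $q'=q_h$ there and use \eqref{ito}. In the limit, $\Pc\varphi\le(\one-\bar q)\cdot F$. If $\bar q_i>0$, the monotonicity of $U+q\cdot m$ gives $\partial_{q_i}\varphi+m^i\le0$. Hence $\Kc\varphi\le0$.

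\emph{Step 5: supersolution property.} Consider a local minimum. We may assume that
\begin{equation}\label{slack}
\partial_{q_i}\varphi+m^i<0\quad\text{at }(\bar t,\bar x,\bar q)\text{ for every $i$ with }\bar q_i>0,
\end{equation}
since otherwise $\Kc\varphi\ge0$. We carry out Step 3 on the face $\{q:\ q_i=0\text{ if }\bar q_i=0\}$. Let $q_h'\le q_h$ attain the minimum in \eqref{scheme} at $(t_h,x_h,q_h)$, for $a=o$. It lies in the same face.

We claim that $q_h'\to\bar q$. Every limit point minimizes $U(\bar t,\bar x,q')+q'\cdot m(\bar t,\bar x)$ over $0\le q'\le\bar q$. This function is convex, and $D_q\varphi+m$ is a subgradient at $\bar q$. By \eqref{slack}, its only minimizer is $\bar q$, which proves the claim.

The inequality $U_n\ge\Tc_n^o$ and the reverse of \eqref{ito} give, with all functions evaluated at $(t_h,x_h)$,
\[
\varphi(q_h)-\varphi(q_h')+(q_h-q_h')\cdot m\ \ge\ h\big((\one-q_h')\cdot F-\Pc\varphi(q_h')\big)+o(h).
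\]
For small $h$ the left side is nonpositive, by \eqref{slack} and continuity. Dividing by $h$ yields $\Pc\varphi\ge(\one-\bar q)\cdot F$ in the limit.
\end{proof}

Let $\Mc^iw(t,z)=\sup\{w(t,z_a)-c^i(t,y,a):\ a^i\in I,\ a^j=\emptyset\}$ be the intervention operator of player $i$.

\begin{Corollary}\label{mvisc}
The security level $m^i$ is a viscosity solution of
\begin{equation}\label{meq}
\begin{aligned}
\min\{\Pc m^i-\underline F^i,\ m^i-\Mc^im^i\}&=0\qquad\text{for }t<T,\\
\min\{m^i-\underline G^i,\ m^i-\Mc^im^i\}&=0\qquad\text{for }t=T.
\end{aligned}
\end{equation}
\end{Corollary}

\begin{proof}
Give player $i$ the payoffs $\underline f^i,\underline g^i$, and give player $j$ zero payoffs. In this game $U(\cdot,0)=m^i$, and
\[
\Mc^im^i\le\Nc U(\cdot,0)\le\Mc^im^i\vee(m^i-c_0).
\]
As $U$ is locally Lipschitz in $q$, a test function for $m^i$ becomes one for $U$ at $q=0$ when we add $\pm C(q_1+q_2)$. Now apply Theorem \ref{visc}.
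\end{proof}

\section{Comparison principle of viscosity solutions}\label{s:comp}

Put $\chi(t,x)=\Lambda e^{\Lambda(T-t)}(x^4+x^{-1})$. For $\Lambda$ large enough,
\begin{equation}\label{chi}
\Pc\chi\ge\chi\ge1+\sum_i\big(|F^i|+|G^i|\big).
\end{equation}
We use the variable $p=(t,\log x)$, in which $\Pc$ has constant coefficients.

We also use the following case of \cite[Theorem 3.2]{CIL}. Let $u_1$ be usc and $u_2$ lsc on a locally compact set, and let $u_1(\xi)-u_2(\xi')-|\xi-\xi'|^2/(2\eps)$ have a local maximum. Then the closed second order superjet of $u_1$ and subjet of $u_2$ there contain elements with the same gradient $(\xi-\xi')/\eps$ and with matrices $M_1\le M_2$. We call this Ishii's lemma.

\subsection{The QVI of the game}

Strict supersolutions in impulse control are usually built as convex combinations \cite{Ish}. Here we must dilate $q$ as well. This produces a positive margin whatever the sign of $(\one-q)\cdot c$.

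\begin{Theorem}\label{comp}
Let $u$ be a subsolution and $w$ a supersolution of \eqref{qvi}--\eqref{qviT}, both satisfying \eqref{growth}. If one of them is continuous in $q$, then $u\le w$ on $\Qc$.
\end{Theorem}

\begin{proof}
\emph{Step 1: perturbation.} For $\gamma\in(0,1)$ put
\[
w_\gamma(t,z,q)=(1-\gamma)\,w\big(t,z,q/(1-\gamma)\big).
\]
This is a supersolution of the problem in which $\one$ is replaced by $(1-\gamma)\one$ in $\Kc$ and $\Nc$, and $\Gc$ is replaced by $\Gc-\gamma\one\cdot G$. The gradient constraints are unchanged. Since $\one\cdot c\ge c_0$ on $\A$, it follows that
\begin{equation}\label{strict}
w_\gamma\ge\Nc w_\gamma+\gamma c_0 .
\end{equation}
Let
\[
\psi=\chi+\ell\big(|\log y^1|+|\log y^2|\big)+|q|^2+q_1+q_2 .
\]
We take $\ell>0$ so small that $\psi(t,z_a,q')\le\psi(t,z,q)+c_0/2$ for all $a\in\A$ and $0\le q'\le q$.

It suffices to prove $u\le w_\gamma+\gamma\psi$. Indeed, if $w$ is continuous in $q$, we then let $\gamma\to0$. If $u$ is continuous in $q$, we first replace $q$ by $(1-\gamma)q$.

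Suppose that $\bar M:=\sup(u-w_\gamma-\gamma\psi)>0$. We have $x|q|=o(x^4+|q|^2)$ at infinity. So by \eqref{growth} this usc function has compact superlevel sets, and it attains $\bar M$ at some $(\hat t,\hat z,\hat q)\in\Qc$.

\emph{Step 2: the obstacle and the terminal date.} The bound $u\le w_\gamma+\gamma\psi+\bar M$ and \eqref{strict} give, at this point,
\[
\Nc u\le\Nc w_\gamma+\gamma\psi+\gamma c_0/2+\bar M\le u-\gamma c_0/2 .
\]
So $u>\Nc u$ there. If $\hat t=T$, then $u\le\Gc$, whence $\bar M\le\gamma(\one\cdot G-\psi)<0$. Therefore $\hat t<T$.

\emph{Step 3: doubling the variables.} Fix $y=\hat y$ and put $b=m(\hat t,\hat z)+\frac\gamma2\one$. On a compact neighbourhood, maximize
\[
(u-\gamma\psi)(p,q)-w_\gamma(p',q')-\frac{|p-p'|^2+|q-q'|^2}{2\eps}+b\cdot(q-q')-|p-\hat p|^4-|q-\hat q|^4 .
\]
As $\eps\to0$, both maximizing points converge to $(\hat p,\hat q)$, and $u(p,q)\to u(\hat p,\hat q)$.

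The function $\Nc u$ is usc. To see this, write the variable of its infimum as $(r_1q_1,r_2q_2)$ with $r\in[0,1]^2$. An infimum of usc functions is usc, and $\A$ is compact. Hence $u>\Nc u$ at $(p,q)$ for small $\eps$. The same holds along the sequences that define the closed superjet of $u$ at that point.

Put $d=(q-q')/\eps$. Ishii's lemma provides a jet of $u$ with $q$-gradient $d-b+\gamma D_q\psi+o(1)$, and a jet of $w_\gamma$ with $q$-gradient $d-b$. We claim that
\begin{equation}\label{inactive}
d_i-b_i+m^i(p')\le-\gamma/2+o(1),\qquad i=1,2 .
\end{equation}
If $q_i>0$, this follows from the gradient constraint for $u$, since $\partial_{q_i}\psi\ge1$ and $m$ is continuous. If $q_i=0$, then $d_i\le0$, and it follows from the choice of $b$.

By \eqref{inactive}, the supersolution inequality at the jet of $w_\gamma$, and at the jets that approximate it, must come from the term containing $\Pc$. Subtract it from the corresponding inequality for $u$. Since $\Pc$ has constant coefficients and $M_1\le M_2$, we obtain
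\[
\gamma\Pc\chi(p)\le(\one-q)\cdot F(p)-\big((1-\gamma)\one-q'\big)\cdot F(p')+o(1).
\]
In the limit $\Pc\chi\le\one\cdot F$ at $(\hat t,\hat z)$, which contradicts \eqref{chi}.
\end{proof}

We can now state the main result.

\begin{Corollary}\label{main}
Under $(\mathbf H)$, the function $U$ is continuous on $\Qc$ and is the unique viscosity solution of \eqref{qvi}--\eqref{qviT} that satisfies \eqref{growth}. It is the locally uniform limit of the scheme of Proposition \ref{rec}. For $t<T$, a vector $e$ is a Nash equilibrium payoff at $(t,z)$ if and only if $-e\in\partial_qU(t,z,\one)$.
\end{Corollary}

\begin{proof}
Let $u$ be any solution in this class, with usc envelope $u^*$ and lsc envelope $u_*$. Since $U$ is a continuous solution, Theorem \ref{comp} gives $u^*\le U\le u_*$. The rest is Corollary \ref{conv} and Theorems \ref{nash} and \ref{visc}.
\end{proof}

\subsection{The original system of QVIs}

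A \emph{policy} of player $j$ is a relatively closed set $D\subset[0,T]\times\Sc$ together with an arbitrary map $\xi:D\to I$. On $D$, let $\Hc w(t,z)$ be the value of $w$ after the impulse $\xi(t,z)$ of player $j$. For $\kappa\ge0$, the equations of player $i$ are
\begin{equation}\label{sys}
\begin{aligned}
w-\max\{\Hc w,\Hc\Mc^iw\}+\kappa e^{-\rho^it}&=0&&\text{in }D,\\
\min\{\Pc w-F^i,\ w-\Mc^iw\}&=0&&\text{outside }D,\ t<T,\\
\min\{w-G^i,\ w-\Mc^iw\}&=0&&\text{outside }D,\ t=T.
\end{aligned}
\end{equation}
For $t<T$ this is the system of \cite{ABGM}, discounted to time $0$. The game itself corresponds to $\kappa=0$. The paper \cite{ABGM} does not specify the regularity of the region, and we take it closed. Subsolutions are usc and supersolutions are lsc. The first and third lines are understood pointwise.

When $\kappa=0$ we use the following condition.

\medskip
\noindent$(\mathbf C)$ There is no infinite sequence $(p_n,y_n)\in D$ such that $(p_n)$ is bounded, $p_{n+1}-p_n\to0$, and each $y_{n+1}$ results from $y_n$ by the impulse $\xi(p_n,y_n)$.

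\begin{Remark}
The rival's own costs give $(\mathbf C)$ in the following situation. Suppose $|v^j|\le C(1+x)$, the functions $v^j(\cdot,\cdot,y)$, $y\in(0,\infty)^2$, are locally equicontinuous, and $v^j=\Mc^jv^j$ on $D$ with maximizer $\xi$. Along a sequence as in $(\mathbf C)$, $v^j$ would stay bounded and would eventually gain at least $c_0/2$ at each step, which is impossible.

The condition cannot simply be dropped. Take $f^i=g^i=0$ and $\xi=\zeta_{\max}$, and let $t_n$ increase to $T/2$. Let $D$ be the union of the sets $\{t=t_n,\ y^j=e^{n\lambda\zeta_{\max}}\}$. For $\kappa=0$, the function $0$ solves \eqref{sys}. But the indicator of the union of the sets $\{t\le t_n,\ y^j=e^{n\lambda\zeta_{\max}}\}$ is a subsolution.
\end{Remark}

\begin{Theorem}\label{compsys}
Assume that $\kappa>0$, or that $\kappa=0$ and $(\mathbf C)$ holds. Let $u$ be a subsolution and $w$ a supersolution of \eqref{sys}, with $|u|+|w|\le C(1+x)$. Then $u\le w$ on $[0,T]\times\Sc$. The conclusion also holds if the inequalities at $t=T$ are replaced by $u(T,\cdot)\le w(T,\cdot)$.
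\end{Theorem}

\begin{proof}
Enlarge $\Lambda$ so that $\chi\ge|w|$. For $\gamma\in(0,1)$ put $\Psi=u-(1-\gamma)w-\gamma\chi$. It suffices to show that $\Psi\le0$.

Suppose $\bar M:=\sup\Psi>0$; this supremum is finite. Fix $0<\delta<\bar M\wedge\gamma c_0$ and let $\Oc=\{\Psi>\bar M-\delta\}$. On $\Oc$ the variable $p$ is bounded, although $y$ need not be.

\emph{Step 1: the nonlocal terms.} If $u\le\Mc^iu$ at a point outside $D$, then $w\ge\Mc^iw$ gives $\Psi\le\bar M-\gamma c_0$ there. So $u>\Mc^iu$ on $\Oc\setminus D$. In the same way, $u>\Hc\Mc^iu-\kappa e^{-\rho^it}$ on $\Oc\cap D$. The first line of \eqref{sys} therefore gives
\begin{equation}\label{jump}
\Hc\Psi\ge\Psi+\gamma\kappa e^{-\rho^iT}\qquad\text{on }\Oc\cap D.
\end{equation}

\emph{Step 2: returning to $D$.} Let $\eta>0$ and $(p,y)\in\Oc$. Let $p'$ maximize the usc function $\Psi(\cdot,y)-\eta|\cdot-p|^2$. Then
\begin{equation}\label{prox}
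\Psi(p',y)\ge\Psi(p,y)+\eta|p'-p|^2,
\end{equation}
so $(p',y)\in\Oc$. We claim that $(p',y)\in D$ if $\eta$ is small enough, independently of $(p,y)$.

Suppose not. Then $u>\Mc^iu$ at $(p',y)$. If $t'=T$, either form of the terminal hypothesis gives $\Psi\le0$ there, which is false. So $t'<T$. The set $D$ is closed and $\Mc^iu$ is usc. We may therefore double the variable $p$, as in Step 3 of the proof of Theorem \ref{comp}, and use both differential inequalities. This yields
\[
\gamma\Pc\chi+\eta\,\Pc|\cdot-p|^2\le\gamma F^i\qquad\text{at }(p',y).
\]
Since $p$ and $p'$ lie in a fixed bounded set, this contradicts \eqref{chi} for small $\eta$.

\emph{Step 3: iteration.} Step 2 provides a point $(p_0,y_0)\in\Oc\cap D$. Given $(p_n,y_n)\in\Oc\cap D$, let $y_{n+1}$ result from the impulse $\xi(p_n,y_n)$. By \eqref{jump}, $(p_n,y_{n+1})\in\Oc$. Step 2 then gives $(p_{n+1},y_{n+1})\in\Oc\cap D$. Adding \eqref{jump} and \eqref{prox} along this sequence, we find
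\[
\sum_{n\ge0}\big(\gamma\kappa e^{-\rho^iT}+\eta|p_{n+1}-p_n|^2\big)\le\delta .
\]
This is impossible if $\kappa>0$, and it contradicts $(\mathbf C)$ if $\kappa=0$.
\end{proof}

With $D$ empty, this theorem shows that $m^i$ is the only solution of \eqref{meq} with linear growth in $x$. Thus all the coefficients of \eqref{qvi}--\eqref{qviT} are determined analytically by the data.

The two comparison principles together give a verification theorem. Unlike Proposition 4.1 of \cite{ABGM}, it assumes no differentiability. It identifies equilibrium payoffs, and does not assert that the policies themselves form an equilibrium.

\begin{Theorem}\label{verif}
For $i=1,2$, let $(D^i,\xi^i)$ be a policy of player $i$ that satisfies $(\mathbf C)$. Let $v^i$ be continuous on $[0,T]\times\Sc$, with $|v^i|\le C(1+x)$. Assume that:
\begin{itemize}
\item[(a)] $v^i$ is a viscosity solution of \eqref{sys} with $\kappa=0$ and $(D,\xi)=(D^j,\xi^j)$;
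\item[(b)] $v^i>\Mc^iv^i$ outside $D^1\cup D^2$;
\item[(c)] $v(t,z)=v(t,z_a)-c(t,y,a)$ on $D^1\cup D^2$, where $a^i=\xi^i(t,z)$ on $D^i$ and $a^i=\emptyset$ elsewhere.
\end{itemize}
Then $v(t,z)\in\Ec(t,z)$ for all $(t,z)\in[0,T)\times\Sc$.
\end{Theorem}

\begin{proof}
We have $\Hc m^i=m^i$, $\underline F^i\le F^i$ and $\underline G^i\le G^i$. By Corollary \ref{mvisc}, $m^i$ is a subsolution of \eqref{sys} with $\kappa=0$. So $m\le v$ by Theorem \ref{compsys}.

We check that $u=(\one-q)\cdot v$ is a subsolution of \eqref{qvi}--\eqref{qviT}. On $D^1\cup D^2$, condition (c) gives
\[
\Nc u\ge\min_{0\le q'\le q}\{u+(q-q')\cdot(v-m)\}=u .
\]
Outside $D^1\cup D^2$ at $t=T$, we have $v=G\ge m$, so $u=\Gc$.

Outside $D^1\cup D^2$ for $t<T$, the function $v^i(\cdot,\cdot,y)$ is locally a viscosity solution of $\Pc v^i=F^i$. In the variable $p$ this is a heat equation with constant drift and a locally Lipschitz source, so $v^i(\cdot,\cdot,y)$ is a classical solution. Hence $\Pc u=(\one-q)\cdot F$, and $\partial_{q_i}u+m^i=m^i-v^i\le0$.

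Theorem \ref{comp} gives $u\le U$, and \eqref{formula} concludes the proof.
\end{proof}

\section{Numerical approximation and the retail model}\label{s:app}

The scheme \eqref{scheme} also approximates the payoff set. Fix $(t,z)$ with $t<T$, and put
\[
\Ec_{n,\eps}=\big\{e:\ (\one-q)\cdot e\le U_n(t,z,q)+\eps\text{ for all }q\in[0,2]^2\big\}.
\]

\begin{Proposition}
In the Hausdorff distance, $\lim_{\eps\downarrow0}\limsup_nd_H\big(\Ec_{n,\eps},\Ec(t,z)\big)=0$.
\end{Proposition}

\begin{proof}
Define $\Ec_\eps$ in the same way from $U$. By Corollary \ref{conv}, $\Ec(t,z)\subset\Ec_{n,\eps}\subset\Ec_{2\eps}$ for large $n$. The sets $\Ec_\eps$ are compact. They decrease to $\Ec(t,z)$, because a local subgradient of a convex function is a global one.
\end{proof}

We finish with the two facts about the retail payoffs announced in the introduction. Both hold for all values of the parameters.

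\begin{Proposition}
For the payoffs \eqref{retail} and any $t<T$, there are states $z$ at which $\Ec(t,z)$ has nonempty interior.
\end{Proposition}

\begin{proof}
Choose $x$ so large that
\[
k^i:=K^i\,\E\Big[\int_t^Te^{-\rho^is}X_s\,ds+e^{-\rho^iT}X_T\Big]>C_2^\phi,\qquad i=1,2 .
\]
Take $z=(x,r,r)$ with $r\to\infty$. We have $-(x-y^i)^+\le\underline f^i\le\Delta1_{y^i<\Delta}$, and the number of impulses needed to go from $r$ to below $\Delta$ tends to infinity. So for large $r$ every control satisfies $\Xi^i\le-c_0N^i/2$. The expected security gain of the null control tends to $0$.

Hence $m^i\le0$, and $\eps$-optimal controls satisfy $\E[N^i]\to0$ as $r\to\infty$ and $\eps\to0$. For the pairs $\beta_\eps$ in the proof of Theorem \ref{nash}, dominated convergence gives $J^i(\beta_\eps)\to k^i$. Thus, for large $r$, some $e\in\Ec(t,z)$ satisfies $e\ge m+C_2^\phi\one$.

Let $a=(0,\emptyset)$ or $a=(\emptyset,0)$, so that $z_a=z$, and put $e'=e-c(t,y,a)\ge m$. By \eqref{formula},
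\[
U\ge\Nc U\ge\min_{0\le q'\le q}\{(\one-q')\cdot e'-(q-q')\cdot m\}=(\one-q)\cdot e'.
\]
So $e'\in\Ec(t,z)$. This convex set therefore contains three points that are not collinear.
\end{proof}

\begin{Proposition}
Take the payoffs \eqref{retail}, any $\kappa\ge0$, and any region $D$ (closed or not) with any map $\xi$. No supersolution of \eqref{sys} on $[0,T)\times\Sc$ converges locally uniformly to $G^i$ as $t\uparrow T$.
\end{Proposition}

\begin{proof}
Fix $\zeta\in(0,\zeta_{\max}]$ with $e^{\lambda\zeta}<2$. Put $y^i=\Delta/2$ and $d=y^i(e^{\lambda\zeta}-1)$, and choose $y^j$ with $y^je^{\lambda\zeta_{\max}}\le d/2$. Any round with $a^i=\zeta$ keeps $y^i-y^j$ in $(0,\Delta)$ and raises it by at least $d/2$. So it lowers $\pi^i$ by at least $d/(4\Delta)$. For $x>\Delta$ this gives
\[
g^i(z_a)-g^i(z)\ge\frac{xd}{4\Delta}-\Delta .
\]
Whether or not $(t,z)\in D$, a supersolution satisfies
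\[
w(t,z)\ge\inf_{a:\,a^i=\zeta}w(t,z_a)-e^{-\rho^it}(C^\phi_2+\kappa).
\]
If $w$ converged locally uniformly to $G^i$, we would get $xd/(4\Delta)-\Delta\le C_2^\phi+\kappa$. This fails for large $x$.
\end{proof}

Thus the terminal condition in Proposition 3.3 and Corollary 6.1 of the arXiv version of \cite{ABGM} is incompatible with the system. A retailer who sells far below cost gains by raising her price just before $T$. Condition \eqref{qviT} accounts for these last interventions.

\end{document}
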